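\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title[Separable effects from one excluded covariate]{One Excluded Covariate Identifies Separable Effects in the Presence of Competing Events and Unmeasured Common Causes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The identification theorem for separable effects, due to Stensrud, Young, Didelez, Robins and Hern\'an, requires adjustment for the common causes of the event of interest and the competing event. We extend this theorem, and its later version with time-varying covariates, to settings with unmeasured common causes. These causes may have any distribution and any effect on the event of interest. They act on the competing event through a frailty or, more generally, through an unknown analytic link. We show that a single continuous baseline covariate that affects only the competing event then identifies the separable effects. Neither proportional hazards, proxies, a copula family nor large support is needed. If the frailty takes $m\ge2$ unknown values and there are at least $m$ follow-up intervals, then $m+1$ covariate levels are generically necessary and sufficient. In a nonparametric class of frailty models, order $\log n$ levels are necessary and sufficient to estimate the separable effects at a polynomial rate in the sample size $n$. The net risk, which defines the controlled direct effect, cannot be estimated at any polynomial rate in the same class.
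\end{abstract}

\maketitle

\section{Introduction}

A competing event does not remove individuals from the risk set at random. For example, suppose that 1000 men with prostate cancer are assigned to a drug and 1000 to placebo, and that the drug is toxic to the heart but does nothing to the tumor. Half of the men are frail, which doubles their hazard of cardiovascular death and is not recorded. A robust man escapes early cardiovascular death with probability $0.8$ under placebo and $0.4$ under the drug. For a frail man these probabilities are $0.64$ and $0.16$. The cancer then kills 5\% of the robust survivors and 75\% of the frail survivors. Thus we expect 260 cancer deaths among 720 survivors in the placebo arm, and 70 among 280 in the treated arm.

The separable effects of Stensrud et al.\ \cite{source}, which build on Robins and Richardson \cite{rr} and Didelez \cite{didelez}, were designed to reveal that such a drug has no direct benefit. They involve the risk of cancer death under a modified drug without the toxic component. In our example this risk is $0.26$, the same as under placebo. However, the identification formula in \cite{source} returns $0.72\times\frac{70}{280}=0.18$, and so reports a direct effect of $-0.08$. The formula fails because its dismissible component conditions do not allow an unmeasured common cause of the two events. The extensions to time-varying covariates \cite{general}, continuous time \cite{ms} and mediators \cite{deng} keep conditions of this kind.

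One response is to give up point identification and report a sensitivity analysis \cite{general}. A second is to use proxies of the unmeasured causes \cite{park}, or to assume that treatment and these causes produce the competing event through independent mechanisms \cite{picc}. The last two results concern an outcome measured among survivors. They do not treat two events that deplete each other's risk sets over time.

A third response comes from the literature on dependent competing risks. The dependence is not identified in general \cite{tsiatis}, but regressors identify it when both risks have a proportional hazards or accelerated failure time structure \cite{hh,avdb}. Exclusion restrictions can replace this structure. Hiabu, Lo and Wilke \cite{hlw} use two excluded covariates and a parametric Archimedean copula. Tedesco \cite{tedesco}, whose work is closest to ours, uses one excluded covariate and a nonparametric Archimedean copula, as arises when one frailty multiplies both hazards. With an unrestricted copula, Shih, Lo and Wilke \cite{slw} identify ratios of covariate effects but not risks.

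Here we show that one covariate that affects only the competing event identifies the separable effects, with no restriction on how the unmeasured causes act on the event of interest or interact with treatment in causing it. The theorems of \cite{source} and \cite{general} are the special case of a constant frailty and a constant covariate. We borrow two ideas from sample selection models: the selection probability is a sufficient index \cite{hv}, and analyticity can replace a large support assumption \cite{ab}. In those models the selection probability is observed. With competing events it is latent after the first interval, because each event censors the other, and our main step is to recover it recursively on a scale common to both arms.

Sections \ref{sec:data} and \ref{sec:def} give the data structure and the estimands. Section \ref{sec:id} contains the identification theorem, the threshold for a discrete covariate and a version in continuous time. Section \ref{sec:est} concerns estimation, and Section \ref{sec:disc} discusses limitations. The proofs are in the appendices.

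\section{Observed data structure}\label{sec:data}

At baseline we record covariates $L_0$, one further covariate $Z$, and a treatment $A\in\{0,1\}$. In each interval $k=1,\dots,K$ we record, in this order, indicators of censoring $C_k$, the competing event $D_k$ and the event of interest $Y_k$ by $k$, and then covariates $L_k=(L_{D,k},L_{Y,k})$. Each of the two events precludes the other, and $D_0=Y_0=0$. Overbars denote histories, with $\bar L_k=(L_1,\dots,L_k)$.

The covariates $L_0,L_1,\dots$ take finitely many values, whereas $Z$ is arbitrary. In \cite{source} there are no time-varying covariates, and their division into two parts follows \cite{general}. We work within a level of $L_0$ and omit it from the notation. Every distribution and function below may depend on $L_0$, and population risks are obtained by averaging over it.

\section{Definition of separable effects}\label{sec:def}

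As in \cite{source}, treatment has components $A_Y$ and $A_D$. Both equal $A$ in the data, and setting both to $a$ has the same consequences as setting $A$ to $a$. A superscript $a_Y,a_D$ refers to the intervention that sets the components to these values and prevents censoring. We abbreviate the superscript $a,a$ to $a$. Let
\[
\nu_{a_Y,a_D,k}=\Pr(Y_k^{a_Y,a_D}=1).
\]
The separable effects are the contrasts of $\nu_{1,a_D,k}$ with $\nu_{0,a_D,k}$ and of $\nu_{a_Y,1,k}$ with $\nu_{a_Y,0,k}$. In the setting of \cite{source} these are the direct and the indirect effect, respectively. See \cite{general} for their interpretation when treatment affects $L_k$.

\section{Identification of separable effects}\label{sec:id}

\subsection{Identifiability conditions}\label{sec:cond}

For a history $h=\bar l_{k-1}$, which is empty when $k=1$, define
\begin{align*}
R_k(h\mid z)&=\Pr(\bar L_{k-1}=h,\ Y_{k-1}=D_k=0\mid Z=z),\\
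N_k(h\mid z)&=\Pr(\bar L_{k-1}=h,\ Y_{k-1}=D_k=0,\ Y_k=1\mid Z=z),\\
S_k(h,l\mid z)&=\Pr(\bar L_k=(h,l),\ Y_k=D_k=0\mid Z=z).
\end{align*}
We add superscripts to indicate the intervention. Statements about $z$ are meant to hold for almost every value of $Z$.

First, we keep the usual exchangeability, consistency and positivity conditions for treatment and censoring \cite{source,general}, with $(L_0,Z)$ as baseline covariates. We use only their standard consequence \cite{robins}: the law of $(\bar Y_K^a,\bar D_K^a,\bar L_K^a)$ given $Z$ is identified for $a=0,1$. We therefore call $R_k^a$, $N_k^a$ and $S_k^a$ observed.

Second, as in those papers, the same histories must be at risk in both arms. Precisely, the set
\begin{equation}\label{eq:pos}
\cH_k=\{h:R_k^a(h\mid z)>0\}
\end{equation}
must not depend on $(a,z)$.

Third, let $U$ denote unmeasured causes that are not affected by treatment. The dimension and distribution of $U$ are arbitrary. We assume that $Z$ is independent of $U$, and we impose the dismissible component conditions only conditional on $U$. In the following conditions, probabilities refer to the intervention $(a_Y,a_D)$ and are also conditional on $\bar L_{k-1}=h$, $Z=z$ and $U=u$. All functions on the right are unknown.

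\subsection*{Latent dismissible component condition 1}
\[
\Delta1_U:\qquad \Pr(Y_k=1\mid Y_{k-1}=D_k=0)=\lambda_k(a_Y,h,u).
\]
In words, this hazard depends on neither $a_D$ nor $z$. It is otherwise unrestricted.

\subsection*{Latent dismissible component condition 2}
\[
\Delta2_U:\qquad \Pr(D_k=0\mid Y_{k-1}=D_{k-1}=0)=\frac{\kappa(y_k,u)}{\kappa(y_{k-1},u)}.
\]
Here $y_j=y_j(a_D,\bar l_{j-1},z)$ are arbitrary functions with $0=y_0\le y_1\le\dots<\infty$. We call $y_k$ the \emph{clock} and $\kappa$ the \emph{link}. Each $\kappa(\cdot,u)$ is a continuous bijection from $[0,\infty)$ to $(0,1]$ with negative derivative on $(0,\infty)$. Moreover, every $y>0$ is the center of a complex disc to which all the functions $\kappa(\cdot,u)$ extend holomorphically, with a common bound.

The leading example is the \emph{frailty link} \cite{vms},
\begin{equation}\label{eq:frailty}
\kappa(y,U)=e^{-Wy},
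\end{equation}
where $W\in(0,\infty)$ is any function of $U$. No moments of $W$ are needed. The effects of $a_D$ and $z$ may vary freely over time, so hazards need not be proportional. Another example is $\exp(-Wy^V)$, with an individual shape $V>0$ that is bounded above.

\subsection*{Conditions on time-varying covariates}
If such covariates are present, we also assume
\begin{align*}
\Delta3_U:&\quad \Pr(L_{D,k}=l_D\mid Y_k=D_k=0)=r_k(l_D\mid a_D,h,z),\\
\Delta4_U:&\quad \Pr(L_{Y,k}=l_Y\mid Y_k=D_k=0,L_{D,k}=l_D)=q_k(l_Y\mid a_Y,h,l_D,u).
\end{align*}
Since $r_k$ does not involve $u$, the product
\[
\omega_k(a,h,z)=\prod_{j<k}r_j(l_{D,j}\mid a,\bar l_{j-1},z)
\]
is observed for $h\in\cH_k$. Without time-varying covariates it equals 1.

\subsection{Identification formula}

Let $\cA$ be the class of continuous functions on $(0,1]$ that are real analytic on $(0,1)$. Let $\cA_m\subset\cA$ consist of the functions
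\begin{equation}\label{eq:Am}
p\mapsto\sum_{i=1}^m c_ie^{-w_i\phi^{-1}(p)},\qquad \phi(y)=\sum_{i=1}^m\pi_ie^{-w_iy},
\end{equation}
where $c_i\in\R$, $w_i>0$ and $\pi$ is a probability vector. In particular, $\cA_1$ consists of the functions $p\mapsto cp$. Put $J_1=1$, and $J_m=9^m2^{m(2m-1)}+3$ for $m\ge2$.

\begin{theorem}\label{thm:main}
Assume the conditions of Section \ref{sec:cond} and one of the following.
\begin{enumerate}
\item[(i)] For all $a$, $k$ and $h\in\cH_k$, the support of $y_k(a,h,Z)$ has a limit point in $(0,\infty)$.
\item[(ii)] The link is \eqref{eq:frailty}, the frailty $W$ takes at most $m$ values, and each of these supports has at least $J_m$ points.
\end{enumerate}
Start from $G^a_{1,\emptyset}(p)=p$. For $k=1,\dots,K$ and $h\in\cH_k$, solve \eqref{eq:rec1} for $p_k$, then \eqref{eq:rec2} for the function $F^a_{k,h}$, and, if $k<K$ and $(h,l)\in\cH_{k+1}$, \eqref{eq:rec3} for the function $G^a_{k+1,(h,l)}$:
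\begin{align}
G^a_{k,h}\{p_k(a,h,Z)\}&=R_k^a(h\mid Z)/\omega_k(a,h,Z),\label{eq:rec1}\\
F^a_{k,h}\{p_k(a,h,Z)\}&=N_k^a(h\mid Z)/\omega_k(a,h,Z),\label{eq:rec2}\\
G^a_{k+1,(h,l)}\{p_k(a,h,Z)\}&=S_k^a(h,l\mid Z)/\omega_{k+1}(a,(h,l),Z).\label{eq:rec3}
\end{align}
The functions are sought in $\cA$ in case (i) and in $\cA_m$ in case (ii). Then each equation has exactly one solution, and for all $a_Y,a_D\in\{0,1\}$,
\begin{equation}\label{eq:id}
\nu_{a_Y,a_D,k}=\sum_{s=1}^k\sum_{h\in\cH_s}\E\Big[\omega_s(a_D,h,Z)\,F^{a_Y}_{s,h}\{p_s(a_D,h,Z)\}\Big].
\end{equation}
In particular, the separable effects are identified.
\end{theorem}

The proof is in Appendix \ref{app:main}. It shows that the right side of \eqref{eq:rec1} is a continuous, strictly monotone function of the clock. Hence (i) holds whenever this observed quantity has a distribution that is not purely discrete, however narrow its range. The link and the law of $U$ need not be known or recovered.

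Now take $U$ and $Z$ constant. Conditions $\Delta1_U$--$\Delta4_U$ become the dismissible component conditions of \cite{source,general}, apart from the degenerate case of a competing event hazard equal to 1. Case (ii) applies with $m=1$. Then $p_k$ is the product of the observed conditional probabilities of avoiding the competing event, each $F^a_{k,h}$ is linear, and \eqref{eq:id} is the g-formula of those papers.

\subsection{Intuition on the formula and a check of the dismissible component conditions}

From here on, except in the proof of Theorem \ref{thm:main}, there are no time-varying covariates, and we drop $h$. The recursion reads
\begin{equation}\label{eq:simple}
R_k^a(z)=G_k^a\{p_k(a,z)\},\qquad S_k^a(z)=G_{k+1}^a\{p_k(a,z)\},\qquad F_k^a=G_k^a-G_{k+1}^a.
\end{equation}
The index $p_k=\E\,\kappa(y_k,U)$, with the expectation taken over $U$, measures the cumulative selection by the competing event. The curve $G_k^a$ describes whom the event of interest has spared before $k$. The index $p_1$ is observed. Varying $Z$ traces an arc of $G_2^a$, and analyticity supplies the rest of the curve. This curve converts $R_2^a$ into $p_2$, and so on. Formula \eqref{eq:id} evaluates the curves from one arm at the indices from the other.

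In the introductory example, $p=(x+x^2)/2$ and $F_1^1(p)=(0.05x+0.75x^2)/2$, where $x=e^{-y}$. If $Z$ makes $x$ vary slightly around $0.4$ in the treated arm, we learn this curve near $p=0.28$, and hence $F_1^1(0.72)=0.26$. The usual g-formula replaces the curve by the line through the origin and $(0.28,0.07)$.

The original dismissible component conditions cannot be verified in a two-arm trial alone. Within our larger model they can.

\begin{corollary}\label{cor}
In case (i), suppose that the observed hazards $N_k^a(z)/R_k^a(z)$ do not depend on $z$. Then conditions $\Delta1$ and $\Delta2$ of \cite{source} hold given $(L_0,Z)$.
\end{corollary}

\subsection{Practical considerations}

A natural choice of $Z$ in our example would be the randomized dose of a cardioprotective drug with no effect on the tumor. Independence from $U$ would then hold by design. Two assumptions would still require subject-matter arguments, and neither can simply be dropped.

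The first is the exclusion of $z$ from $\Delta1_U$. Without it, a model with constant $U$ fits the data of our example, and gives $0.18$ in place of $0.26$.

The second is that the link does not depend on $a_D$. Without this, let $W'$ be an independent copy of the frailty $W$, and let $W'$ replace $W$ in the competing event hazard when $a_D=0$ and in the cancer hazard when $a_Y=0$. Both observed arms are unchanged for every $z$, but the risk of interest becomes $0.72\times0.40=0.288$.

\subsection{Separable effects when the covariate has few levels}\label{sec:few}

The constant $J_m$ covers every parameter value and is very large. For typical parameter values we can give the exact threshold.

Let $Z$ take $J$ values with fixed positive probabilities, and use the link \eqref{eq:frailty}. Let $W$ take the values $w_1<\dots<w_m$ with probabilities $\pi_i>0$. By rescaling the clocks we may take $w_1=1$. Put
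\[
v^a_{k,i}=\E\Big[I(W=w_i)\prod_{j\le k}\{1-\lambda_j(a,U)\}\Big],\qquad v^a_{0,i}=\pi_i.
\]
The laws in all four arms are determined by $\theta=(\pi,w)$ and $\xi=\{y_k(a,z),v^a_{k,i}:k\ge1\}$, both of which are unknown. We let $\xi$ range over the open subset of $\R^{2K(J+m)}$ given by $0<y_1<\dots<y_K$ and $\pi_i>v_{1,i}^a>\dots>v_{K,i}^a>0$.

\begin{theorem}\label{thm:few}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] Suppose $J\ge m+1$ and $K\ge m$. For every $\theta$ and Lebesgue almost every $\xi$, each model with at most $m$ frailty values and the same observed law has the same $(\theta,\xi)$, and thus the same separable effects.
\item[(b)] Suppose $J\le m$, and let $K\ge1$ be arbitrary. For Lebesgue almost every $(\theta,\xi)$, the values of $\nu_{1,0,K}$ among models with $m$ frailty values and the same observed law contain an open interval.
\end{enumerate}
\end{theorem}

See Appendix \ref{app:few} for the proof. For instance, with two latent classes, a covariate with three levels and two follow-up intervals generically suffice, whereas a binary covariate generically fails however long the follow-up.

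\subsection{Separable effects in continuous time}

The recursion uses the order of $D_k$ and $Y_k$ within an interval, but identification does not depend on that convention. Suppose that follow-up is $[0,\tau]$. Under $(a_Y,a_D)$ and given $(U,Z)$, let the event of interest have hazard $\lambda(t;a_Y,U)$, integrable in $t$. Let the competing event have cumulative hazard $-\log\kappa\{y(t;a_D,Z),U\}$, where $y$ is continuous and nondecreasing in $t$ and vanishes at $t=0$. As before, $Z$ is independent of $U$.

\begin{theorem}\label{thm:cont}
Suppose that $y(t;a,Z)$ has uncountable support for $a=0,1$ and almost every $t$. Then the laws of the event time and type given $Z$ in the two observed arms determine $\Pr(Y_t^{a_Y,a_D}=1)$ for all $a_Y,a_D$ and $t\le\tau$.
\end{theorem}

The proof is in Appendix \ref{app:cont}. When the link is \eqref{eq:frailty} and $\lambda(t;a,U)=W\lambda(t;a)$, the copula of the two event times is Archimedean, which is the setting of Tedesco \cite{tedesco}. Theorem \ref{thm:cont} leaves $\lambda(t;a,U)$ arbitrary, so the dependence may be asymmetric, change sign over time and differ between arms. On the other hand, \cite{tedesco} does not assume analyticity and also treats categorical covariates, so neither result contains the other.

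\section{Estimation of separable effects}\label{sec:est}

Formula \eqref{eq:id} involves analytic continuation, so we must ask how it responds to sampling error and to a finite number of covariate levels. Consider a trial with $n$ independent participants and no censoring. Let $Z$ be uniform on $J$ levels, and let $A$ be assigned by a fair coin. For fixed $c\in(0,1/8]$, let $\cM_J$ be the class of models with link \eqref{eq:frailty} such that, for all $a$ and $k\ge1$,
\begin{gather}
c\le y_k(a,z)\le1/c,\qquad |y_k(a,z)-y_k(a,z')|\ge c/J\quad(z\ne z'),\label{eq:class1}\\
\E\Big[I(c\le W\le1/c)\prod_{j\le K}\{1-\lambda_j(a,U)\}\Big]\ge c.\label{eq:class2}
\end{gather}
The law of $U$ and the hazards $\lambda_j$ are otherwise unrestricted.

We use a minimum distance estimator. First estimate $R_k^a(z)$ and $S_k^a(z)$ by sample proportions, set to 0 in empty cells. Next choose a member of $\cM_J$ that minimizes, to within $1/n$, the largest absolute deviation from these proportions. Finally let $\hat\nu_{a_Y,a_D,k}$ be the risk in the chosen model.

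For comparison, consider the net risk $1-\E\prod_{j\le K}\{1-\lambda_j(1,U)\}$. This is the risk under treatment and elimination of the competing event when $U$ contains all common causes, and it is one term of the controlled direct effect. In case (i) of Theorem \ref{thm:main} it is identified, as $\sum_kF_k^1(1)$.

\begin{theorem}\label{thm:est}
There are $C<\infty$ and $\alpha\in(0,1]$, depending only on $c$ and $K$, such that the following hold for all $J\ge1$.
\begin{enumerate}
\item[(a)] If the probabilities $R_k^a(z)$ and $S_k^a(z)$ of two members of $\cM_J$ all differ by at most $\delta$, then their risks $\nu_{a_Y,a_D,k}$ differ by at most $C(\delta+e^{-J})^\alpha$. Moreover,
\[
\sup_{\cM_J}\E|\hat\nu_{a_Y,a_D,k}-\nu_{a_Y,a_D,k}|\le C\big(J/\sqrt n+e^{-J}\big)^\alpha.
\]
\item[(b)] There are two members of $\cM_J$ with the same observed law whose values of $\nu_{1,0,K}$ differ by at least $30^{-J}/12$.
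\item[(c)] For $n\ge8$, every estimator of the net risk has expected absolute error at least $1/(4\log n)$ at some member of $\cM_J$ with $\E W\le2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:est}. By (a) and (b), no finite number of levels identifies the separable effects throughout $\cM_J$, but the largest diameter of the identified set decreases exponentially in $J$. If $J=J(n)\le n^{1/4}$, the minimax error is $O(n^{-\gamma})$ for some $\gamma>0$ if and only if $\liminf J(n)/\log n>0$.

By (c), no choice of $J$ gives a polynomial rate for the net risk. The separable effects evaluate the curves $F_k^a$ inside their domain of analyticity, whereas the net risk evaluates them at the boundary point $p=1$.

\section{Discussion}\label{sec:disc}

We have shown that the identification of separable effects does not require measuring the common causes of the two events, or proxies for them. One can instead measure, or randomize, a single cause of the competing event. The case for separable effects over controlled direct effects in \cite{source} was conceptual. Theorem \ref{thm:est} adds a statistical argument: under unmeasured frailty they can be estimated at a much faster rate.

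The results have limits. They rest on the exclusion restriction and the common link, and the latter generally rules out a frailty for the competing event that changes randomly over time. Censoring must still be independent given the measured past. Theorems \ref{thm:few}--\ref{thm:est} are proved only without time-varying covariates. We have not determined the best $J_m$ or the best exponent $\alpha$. The exponent from our proof is small and deteriorates with $K$, so applications will probably need a working model for the frailty. Theorem \ref{thm:main} shows that, with a continuous $Z$, identification does not rest on that working model.

\appendix

\section{Proof of identifiability}\label{app:main}

\subsection{Factorization}
For $h=\bar l_{k-1}$ put
\[
Q_k(a,h,u)=\prod_{j<k}\{1-\lambda_j(a,\bar l_{j-1},u)\}\,q_j(l_{Y,j}\mid a,\bar l_{j-1},l_{D,j},u).
\]
For any function $Q$ of $U$ with values in $[0,1]$, the map $y\mapsto\E[Q\kappa(y,U)]$ is continuous on $[0,\infty)$ and tends to 0 at infinity, by dominated convergence. The common bound on the holomorphic extensions makes it analytic on $(0,\infty)$, with derivative $\E[Q\,\partial_y\kappa(y,U)]$. This derivative is negative unless $Q=0$ almost surely. In particular $\phi(y)=\E\,\kappa(y,U)$ is a homeomorphism from $[0,\infty)$ to $(0,1]$ whose inverse is analytic on $(0,1)$. Define
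\begin{align*}
p_k(a,h,z)&=\phi\{y_k(a,h,z)\},\\
G^a_{k,h}(p)&=\E\big[Q_k(a,h,U)\,\kappa\{\phi^{-1}(p),U\}\big],\\
F^a_{k,h}(p)&=\E\big[Q_k(a,h,U)\,\lambda_k(a,h,U)\,\kappa\{\phi^{-1}(p),U\}\big].
\end{align*}
These curves lie in $\cA$, and in case (ii) they lie in $\cA_m$. Also $G^a_{1,\emptyset}(p)=p$.

Multiply the conditional probabilities in $\Delta1_U$--$\Delta4_U$ along a history. The factors from $\Delta2_U$ telescope to $\kappa(y_k,u)$. Integrating over $U$, whose law does not depend on $z$, gives
\begin{equation}\label{eq:fact}
\begin{aligned}
R_k^{a_Y,a_D}(h\mid z)&=\omega_k(a_D,h,z)\,G^{a_Y}_{k,h}\{p_k(a_D,h,z)\},\\
N_k^{a_Y,a_D}(h\mid z)&=\omega_k(a_D,h,z)\,F^{a_Y}_{k,h}\{p_k(a_D,h,z)\},\\
S_k^{a_Y,a_D}(h,l\mid z)&=\omega_{k+1}(a_D,(h,l),z)\,G^{a_Y}_{k+1,(h,l)}\{p_k(a_D,h,z)\}.
\end{aligned}
\end{equation}
If $h\in\cH_k$, then $\omega_k(a,h,z)>0$ and $\E\,Q_k(a,h,U)>0$ for both $a$, so $G^a_{k,h}$ is strictly increasing. Taking $a_Y=a_D$ shows that the functions just defined solve \eqref{eq:rec1}--\eqref{eq:rec3}.

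\subsection{Uniqueness}
\begin{lemma}\label{lem:zeros}
Two members of $\cA_m$ that agree at $J_m$ points of $(0,1]$ are equal.
\end{lemma}
\begin{proof}
This is clear for $m=1$. For $m\ge2$ we use Khovanskii's bound \cite[Chapter 1]{khov}. It states that two equations in $x\in\R^2$, polynomial of degrees $d_1$ and $d_2$ in $x$ and in $e^{\langle b_1,x\rangle},\dots,e^{\langle b_s,x\rangle}$, have at most $d_1d_2(d_1+d_2+1)^s2^{s(s-1)/2}$ solutions with nonzero Jacobian. For $d_1=d_2=1$ and $s=2m$ this number is $J_m-3$.

Suppose that $f=G-\tilde G$ is not identically zero and vanishes at $t$ points of $(0,1)$. On the compact interval spanned by these points, $f$ has finitely many critical values. So for small $\epsilon>0$, the equations $f=\epsilon$ and $f=-\epsilon$ together have at least $2(t-1)$ solutions with $f'\ne0$, namely two in each gap. In the notation of \eqref{eq:Am}, each such $p$ gives a solution $(y,\tilde y)=(\phi^{-1}(p),\tilde\phi^{-1}(p))$ of
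\[
\phi(y)-\tilde\phi(\tilde y)=0,\qquad \sum_ic_ie^{-w_iy}-\sum_i\tilde c_ie^{-\tilde w_i\tilde y}=\pm\epsilon.
\]
The Jacobian there is $\phi'(y)\tilde\phi'(\tilde y)f'(p)\ne0$. Hence $t-1\le J_m-3$. Allowing for $p=1$, the function $f$ has at most $J_m-1$ zeros.
\end{proof}

We now argue by induction on $k$. Suppose that the recursion has determined $G^a_{k,h}$. This function is strictly increasing, so \eqref{eq:rec1} determines $p_k(a,h,Z)$. Two continuous solutions of \eqref{eq:rec2}, or of \eqref{eq:rec3}, agree on the support of $p_k(a,h,Z)$ in $(0,1]$. This support is the image under $\phi$ of the support of the clock. In case (i) it has a limit point in $(0,1)$, and the solutions coincide by the identity theorem. In case (ii) they coincide by Lemma \ref{lem:zeros}. Every history in $\cH_{k+1}$ extends one in $\cH_k$, so the induction is complete.

\subsection{Histories in the unobserved arms}
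We claim that $R_k^{a_Y,a_D}(h\mid z)>0$ implies $h\in\cH_k$. This is trivial for $k=1$. Suppose that it holds at $k$ and that $R_{k+1}^{a_Y,a_D}((h,l)\mid z)>0$, where $l=(l_D,l_Y)$. Then
\[
h\in\cH_k,\qquad \E\,Q_{k+1}(a_Y,(h,l),U)>0,\qquad r_k(l_D\mid a_D,h,z)>0.
\]
By the first two facts, individuals with history $h$ in the observed arm $a_Y$ remain event-free through $k$ with positive probability. Since $\kappa>0$, the history $h$ has an extension in $\cH_{k+1}$. By \eqref{eq:pos}, such individuals therefore also exist in arm $a_D$. The third fact then gives an extension in $\cH_{k+1}$ with $L_{D,k}=l_D$. By \eqref{eq:pos} again, $r_k(l_D\mid a_Y,h,z)>0$. Together with the first two facts, this gives $R_{k+1}^{a_Y}((h,l)\mid z)>0$, which proves the claim.

Thus $\nu_{a_Y,a_D,k}=\sum_{s\le k}\sum_{h\in\cH_s}\E\,N_s^{a_Y,a_D}(h\mid Z)$. Substituting \eqref{eq:fact} gives \eqref{eq:id} and proves Theorem \ref{thm:main}. \qed

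\subsection{Proof of Corollary \ref{cor}}
Write $b_k(a)$ for the observed hazard. Then $F_k^a=b_k(a)G_k^a$ on the support of $p_k(a,Z)$, and hence everywhere. By \eqref{eq:simple}, $G_k^a(p)=p\prod_{j<k}\{1-b_j(a)\}$. By \eqref{eq:fact}, the two hazards under $(a_Y,a_D)$ given $Z=z$ are $b_k(a_Y)$ and $1-p_k(a_D,z)/p_{k-1}(a_D,z)$, where $p_0=1$. The first is free of $a_D$ and the second is free of $a_Y$. These are conditions $\Delta1$ and $\Delta2$. \qed

\section{Proof of the threshold for a discrete covariate}\label{app:few}

In either arm, with $a$ omitted, the observed law is given by
\begin{equation}\label{eq:finite}
R_k(z)=\sum_iv_{k-1,i}e^{-w_iy_k(z)},\qquad S_k(z)=\sum_iv_{k,i}e^{-w_iy_k(z)}.
\end{equation}
By Rolle's theorem, a nontrivial combination of $m$ real exponentials with distinct exponents has at most $m-1$ real zeros. So any matrix $(e^{-w_iy(z)})$ with distinct $w_i$ and distinct $y(z)$ has full rank.

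We also use the dimension theory of sets definable in the real field with exponentiation \cite{wilkie}, \cite[Chapters 3 and 4]{vdd}. A definable subset of $\R^b$ has dimension less than $b$ if and only if it has empty interior, and it is then Lebesgue null. Projections do not increase dimension. A definable set that projects into a set of dimension at most $d$, with fibers of dimension at most $d'$, has dimension at most $d+d'$. Our way of counting dimensions is in the spirit of Sontag \cite{sontag}.

\subsection{Sufficiency of $m+1$ levels}
Fix $\theta$, and discard the null set of $\xi$ for which some $y_k(a,\cdot)$ is not injective. Consider a rival model with $\tilde m\le m$ frailty values and parameter $\tilde\theta$, normalized by $\tilde w_1=1$.

Given $\tilde\theta$, the data through $k$ in one arm determine the rival's parameters through $k$ in that arm. Indeed, $\tilde v_{j-1}$ is nonnegative and nonzero, so $R_j(z)$ determines $\tilde y_j(z)$. These $J$ values are distinct because the $R_j(z)$ are. Then $S_j$ determines $\tilde v_j$, by the rank property. In particular $\tilde\theta=\theta$ implies $\tilde\xi=\xi$.

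Divide $\xi$ into $2K$ blocks $(y_k(a,\cdot),v_k^a)$ of dimension $b=J+m$, ordered by time within each arm.

\begin{lemma}\label{lem:block}
Fix $\tilde\theta\ne\theta$, an arm, and the first $k-1$ blocks in that arm. The set of $k$th blocks for which a rival with parameter $\tilde\theta$ reproduces the data through $k$ has empty interior.
\end{lemma}
\begin{proof}
Suppose that the set contains an open box. The vector $\tilde v_{k-1}$ is the same throughout the box. Define $\psi$ by
\begin{equation}\label{eq:psi}
\sum_j\tilde v_{k-1,j}e^{-\tilde w_j\psi(y)}=\sum_iv_{k-1,i}e^{-w_iy}.
\end{equation}
It is an increasing analytic bijection of $\R$, and $\tilde y_k(z)=\psi\{y_k(z)\}$. Put $e_i(y)=e^{-w_iy}$ and $f_j(y)=e^{-\tilde w_j\psi(y)}$.

The rival reproduces $S_k$ for an open set of $v_k$. Hence each vector $(e_i\{y_k(z)\})_{z\le J}$ is a linear combination of the vectors $(f_j\{y_k(z)\})_{z\le J}$. The coefficients are determined by the first $\tilde m$ coordinates. Since $J>\tilde m$, we can hold these coordinates fixed and vary $y_k(J)$ over an interval. So $e_i$ is a linear combination of the $f_j$ on an interval, and therefore on $\R$. It follows that $\tilde m=m$ and that the two families span the same space.

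As $y\to\infty$, each $f_j$ is asymptotic to a nonzero multiple of $e_{i(j)}$, where $i(j)$ is the smallest index in its expansion. Since $f_{j+1}/f_j\to0$, the indices $i(j)$ are strictly increasing, so $i(j)=j$. Thus $f_m$ is a multiple of $e_m$, which means that $\psi(y)=sy+t$ for constants $s$ and $t$. Now $i(j)=j$ gives $s\tilde w_j=w_j$. Taking $j=1$ gives $s=1$, so $\tilde w=w$. By \eqref{eq:psi}, $\tilde v_{k-1,i}=v_{k-1,i}e^{w_it}$.

This relation propagates backwards. Suppose that $\tilde v_{j,i}=v_{j,i}e^{w_it}$ for all $i$ and some $j\ge1$. Equality of $S_j$ gives $\tilde y_j(z)=y_j(z)+t$. Equality of $R_j$ and the rank property then give $\tilde v_{j-1,i}=v_{j-1,i}e^{w_it}$. We arrive at $\tilde\pi_i=\pi_ie^{w_it}$. Both vectors sum to 1, so $t=0$ and $\tilde\theta=\theta$, a contradiction.
\end{proof}

Let $B_j(\tilde\theta)$ be the set of values of the first $j$ blocks whose data can be reproduced with parameter $\tilde\theta$. By \eqref{eq:finite}, these sets are definable jointly in $\tilde\theta$. If $\tilde\theta\ne\theta$, Lemma \ref{lem:block} shows that the fibers of $B_j(\tilde\theta)$ over $B_{j-1}(\tilde\theta)$ have dimension at most $b-1$. Hence $\dim B_{2K}(\tilde\theta)\le2K(b-1)$. For each $\tilde m\le m$, the parameter $\tilde\theta$ ranges over a set of dimension at most $2m-2$. The union of the $B_{2K}(\tilde\theta)$ over $\tilde\theta\ne\theta$ therefore has dimension at most
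\[
2Kb-2K+2m-2<2Kb,
\]
because $K\ge m$. It is a null set, which proves (a). \qed

\subsection{Insufficiency of $m$ levels}
Let $\Phi(\theta,\xi)$ list the quantities \eqref{eq:finite} in both arms, and write
\[
\nu=\nu_{1,0,K}=\sum_z\Pr(Z=z)\sum_{k,i}(v^1_{k-1,i}-v^1_{k,i})e^{-w_iy_k(0,z)}.
\]
Both maps are analytic on the connected set $\Omega$ obtained by dropping all constraints on $\xi$. Let $\Omega^\circ\subset\Omega$ be the set where all $v^a_{k,i}$ are positive and all $y_k(a,\cdot)$ are injective.

In each arm, the derivative of $(R_1,S_1,R_2,\dots)$ with respect to $(y_1,v_1,y_2,\dots)$ is block triangular. On $\Omega^\circ$ its diagonal blocks have rank $J$, because $J\le m$. So the derivative of $\Phi$ has full row rank on $\Omega^\circ$.

We construct a smooth path in $\Omega^\circ$ along which $\Phi$ is constant and $\nu$ is not. Keep $w$ fixed and move $\pi(s)$, $0\le s\le s_0$, along a short nonconstant segment. Let $\phi_s(y)=\sum_i\pi_i(s)e^{-w_iy}$. In each arm choose distinct numbers $p_{a,z}\in(0,1)$, and set, for all $k\ge1$,
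\[
y_k(a,z)=\phi_s^{-1}(p_{a,z}),\qquad v_k^0=\pi(s),\qquad v_k^1=\pi(s)-d(s).
\]
Put $F_s(p)=\sum_id_i(s)e^{-w_i\phi_s^{-1}(p)}$. Start from $d(0)=(0,\dots,0,\pi_m(0)/2)$, and choose $d(s)$ smoothly so that $F_s(p_{1,z})=F_0(p_{1,z})$ for all $z$. This is possible because these $J$ linear equations have full row rank. For small $s_0$ the path lies in $\Omega^\circ$. Along it $\Phi$ is constant and $\nu=\sum_z\Pr(Z=z)F_s(p_{0,z})$.

We have $F_{s_0}\ne F_0$. To see this, note that $e^{-\phi_s^{-1}(p)}\sim p/\pi_1(s)$ as $p\to0$. So $F_0$ is of order $p^{w_m}$, and $F_{s_0}=F_0$ would force $d_i(s_0)=0$ for $i<m$. Then $\phi_{s_0}^{-1}-\phi_0^{-1}$ would be constant. It vanishes at $p=1$, so we would have $\pi(s_0)=\pi(0)$, which is false. Neither $s_0$ nor $F_s$ depends on the $p_{0,z}$. We may thus place all the $p_{0,z}$ in an interval where $F_{s_0}-F_0$ has a constant nonzero sign. Then $\nu$ differs at the two ends of the path.

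Consequently, at some point of the path the derivative of $\nu$ is not in the row space of the derivative of $\Phi$. There the derivative of $(\Phi,\nu)$ has full row rank. One of its maximal minors is thus a nonzero analytic function on $\Omega$, and is nonzero almost everywhere. At each admissible parameter where it is nonzero, $(\Phi,\nu)$ is locally an open map. This proves (b). \qed

\section{Proof of identifiability in continuous time}\label{app:cont}

Fix an arm $a$, and let $\phi$ be as in Appendix \ref{app:main}. Put $Q(t,U)=\exp\{-\int_0^t\lambda(r;a,U)\,dr\}$ and
\[
G(t,p)=\E[Q(t,U)\kappa\{\phi^{-1}(p),U\}],\qquad g(t,p)=\E[\lambda(t;a,U)Q(t,U)\kappa\{\phi^{-1}(p),U\}].
\]
Then $g(t,p)\le g(t,1)$, the function $g(\cdot,1)$ is integrable, and $G(t,p)=p-\int_0^tg(r,p)\,dr$. Moreover $G$ is jointly continuous, and $\partial_pG$ is positive and jointly continuous for $p\in(0,1)$.

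For the almost all $t$ with $g(t,1)<\infty$, define $\Psi(t,\cdot)$ on $(0,G(t,1)]$ by $\Psi\{t,G(t,p)\}=g(t,p)$. As in Appendix \ref{app:main}, this function is continuous, and it is analytic in the interior. With $p(t,z)=\phi\{y(t;a,z)\}$, the observed event-free probability is $S(t\mid z)=G\{t,p(t,z)\}$. The observed subdensity of the event of interest is
\[
g\{t,p(t,z)\}=\Psi\{t,S(t\mid z)\}.
\]
The event-free probability also serves as a regressor in \cite{tedesco}.

Consider a second model with the same observed law, marked by tildes. By Fubini's theorem and continuity, for almost every $t$ the functions $\Psi(t,\cdot)$ and $\tilde\Psi(t,\cdot)$ agree at the positive points of the support of $S(t\mid Z)$. This set is uncountable, so it has a limit point in the interval
\[
H_t=\big(0,\min\{G(t,1),\tilde G(t,1)\}\big).
\]
Hence $\Psi(t,\cdot)=\tilde\Psi(t,\cdot)$ on $H_t$.

Fix $p\in(0,1)$. Let $t_0$ be the largest time such that $G(\cdot,p)=\tilde G(\cdot,p)$ on $[0,t_0]$, and suppose that $t_0<\tau$. The common value $x_0$ at $t_0$ lies in $H_{t_0}$, since both functions are strictly increasing in $p$. For $(t,x)$ near $(t_0,x_0)$ we therefore have $x\in H_t$, and $G(t,\cdot)^{-1}(x)$ stays in a compact subset of $(0,1)$. Cauchy's estimate for $\partial_y\kappa$ then gives $|\partial_x\Psi(t,x)|\le Cg(t,1)$ in this neighborhood. Both $G(\cdot,p)$ and $\tilde G(\cdot,p)$ solve $x'=-\Psi(t,x)$ there, with the same value at $t_0$. By Gr\"onwall's inequality they agree beyond $t_0$, a contradiction.

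So $G=\tilde G$, by continuity also at $p=1$. It follows that $p(t,z)=\tilde p(t,z)$ and, by continuity in $p$, that $g(t,\cdot)=\tilde g(t,\cdot)$ for almost every $t$. This holds in both arms. Restoring the arm labels, we have
\[
\Pr(Y_t^{a_Y,a_D}=1)=\E\int_0^tg^{a_Y}\{r,p^{a_D}(r,Z)\}\,dr,
\]
which is therefore the same in both models. \qed

\section{Proof of the estimation bounds}\label{app:est}

\subsection{An interpolation lemma}
Estimates of the following type are known in numerical analysis; see for example \cite{dt}. We prove the version that we need.

\begin{lemma}\label{lem:interp}
Let $H$ be a compact interval of length at most 1. Let $f$ be holomorphic with $|f|\le2$ on the complex $\rho$-neighborhood of $H$, and real on $H$. Suppose that $|f|\le\epsilon$ at $J$ points of $H$ that are at least $b/J$ apart. Then $\sup_H|f|\le C(\epsilon+e^{-J})^\beta$, where $C$ and $\beta\in(0,1]$ depend only on $\rho$ and $b$.
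\end{lemma}
\begin{proof}
We may assume that $0<\epsilon<1$. First let $H'\subset H$ be an interval of length at most $\rho/2$. Suppose that, for each integer $d\le d_0$, it contains $d$ points at least $b'/d$ apart at which $|f|\le\epsilon$, where $b'\le1$. Lagrange interpolation at these points, with Cauchy's bound $|f^{(d)}|/d!\le2\rho^{-d}$ for the remainder, gives
\[
\sup_{H'}|f|\le\epsilon\sum_{i=1}^d\frac{(d/b')^{d-1}}{(i-1)!\,(d-i)!}+2^{1-d}\le\epsilon M^d+2^{1-d},\qquad M=2e/b'.
\]
Choosing $d=\min\{d_0,\lceil\log(1/\epsilon)/(2\log M)\rceil\}$ yields
\begin{equation}\label{eq:step}
\sup_{H'}|f|\le C(\epsilon+e^{-d_0})^\gamma,
\end{equation}
where $C$ and $\gamma\in(0,1]$ depend only on $b'$. The value $d_0=\infty$ is allowed, and the bound is trivial for $\epsilon\ge1$.

Divide $H$ into $\max\{1,\lceil4|H|/\rho\rceil\}$ equal pieces. There are at most $n_1=\lceil4/\rho\rceil$ of them, each of length at most $\rho/4$. One piece contains $d_0\ge J/n_1$ of the given points. Taking every $\lfloor d_0/d\rfloor$th of these gives $d$ points at least $b/(2n_1d)$ apart, so \eqref{eq:step} applies to this piece.

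If there are other pieces, all have length at least $\rho/8$. Apply \eqref{eq:step} with $d_0=\infty$ to the union of a treated piece and its neighbor, using equally spaced points in the treated piece and the bound already obtained there. Fewer than $n_1$ such steps cover $H$.
\end{proof}

\subsection{Proof of part (a)}
Constants depend only on $c$ and $K$. Here $\phi(y)=\E e^{-Wy}$ and $G_k^a(p)=\E[Q_ke^{-W\phi^{-1}(p)}]$ for $k\le K+1$, with $Q_k=\prod_{j<k}\{1-\lambda_j(a,U)\}$. Thus
\[
(G_k^a)'\{\phi(y)\}=\frac{\E[Q_kWe^{-Wy}]}{\E[We^{-Wy}]}.
\]
So $G_k^a$, and likewise $F_k^a$, is 1-Lipschitz on $(0,1]$. For $y\in[c/2,2/c]$, the numerator is at least $\sigma=c^2e^{-2/c^2}$ by \eqref{eq:class2}, and the denominator is at most $1/(ey)\le1/c$. For such $y$ we therefore have
\begin{equation}\label{eq:slope}
|\phi'(y)|\ge\sigma,\qquad (G_k^a)'\{\phi(y)\}\ge c\sigma.
\end{equation}

\emph{Uniform analytic extension.} The function $\phi$ is holomorphic and bounded by 1 in the right half-plane, so $|\phi''|\le8/c^2$ where $\operatorname{Re}y\ge c/2$. For $y_0\in[c,1/c]$, it follows that $|\phi'-\phi'(y_0)|\le|\phi'(y_0)|/2$ on the disc of radius $r_0=\sigma c^2/16$ around $y_0$. Hence $\phi$ is injective on this disc, and its image contains the disc of radius $\rho=\sigma r_0/2$ around $\phi(y_0)$. The local inverses are real on the real axis, where they equal $\phi^{-1}$, so they agree on overlaps. Thus every $G_k^a$ extends holomorphically, with modulus at most 1, to the $\rho$-neighborhood of $I=\phi([c,1/c])$. Let $I^+$ be the closed real $\rho/2$-neighborhood of $I$. It is contained in $\phi([c/2,2/c])$.

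\emph{Comparison of two models.} Mark the second model by tildes and put $\eta=\delta+e^{-J}$. Since risks lie in $[0,1]$, we may assume that $\eta$ is below any fixed constant. Because $p_1=R_1$ differs by at most $\delta$ between the models, the interval $H=I^+\cap\tilde I^+$ is nonempty. It does not depend on the arm. We show by induction that, for some $\alpha_k\in(0,1]$,
\begin{equation}\label{eq:ind}
\sup_H|G_k^a-\tilde G_k^a|\le C\eta^{\alpha_k}.
\end{equation}
The left side is zero for $k=1$. Assume \eqref{eq:ind} at $k\le K$, and write $p=p_k(a,z)\in I$ and $\tilde p=\tilde p_k(a,z)\in\tilde I$. The left end of $H$ is at most $\max(p,\tilde p)$ and its right end is at least $\min(p,\tilde p)$. So some $x\in H$ lies between $p$ and $\tilde p$. By \eqref{eq:simple},
\[
\big|\{G_k^a(p)-G_k^a(x)\}+\{\tilde G_k^a(x)-\tilde G_k^a(\tilde p)\}\big|\le\delta+C\eta^{\alpha_k}.
\]
The two terms in braces have the same sign. The segment from $p$ to $x$ lies in $I^+$, and the segment from $x$ to $\tilde p$ lies in $\tilde I^+$. So \eqref{eq:slope} gives $|p-\tilde p|\le C\eta^{\alpha_k}$. For small $\eta$ this implies $p\in H$.

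By \eqref{eq:simple} and the Lipschitz property,
\[
|G_{k+1}^a(p)-\tilde G_{k+1}^a(p)|\le\delta+|p-\tilde p|\le C\eta^{\alpha_k}.
\]
This holds at the $J$ points $p_k(a,z)$, which are at least $c\sigma/J$ apart by \eqref{eq:class1} and \eqref{eq:slope}. Lemma \ref{lem:interp}, with radius $\rho/2$, gives \eqref{eq:ind} at $k+1$.

Finally, with $p=p_k(a_D,z)\in H$ and $\tilde p=\tilde p_k(a_D,z)$,
\[
|F_k^{a_Y}(p)-\tilde F_k^{a_Y}(\tilde p)|\le\sup_H|F_k^{a_Y}-\tilde F_k^{a_Y}|+|p-\tilde p|.
\]
Since $F_k^a=G_k^a-G_{k+1}^a$, formula \eqref{eq:fact} gives the first claim with $\alpha=\min_k\alpha_k$.

\emph{Sampling error.} The number $n_{az}$ of participants in a cell is binomial with parameters $n$ and $1/(2J)$. Each sample proportion therefore has mean squared error at most $\E\{2/(1+n_{az})\}\le4J/n$. There are $4KJ$ proportions, so their largest error $\hat\delta$ satisfies $\E\hat\delta\le4J\sqrt{K/n}$. The probabilities of the chosen model and the true model differ by at most $2\hat\delta+1/n$. The first claim and Jensen's inequality give the second. \qed

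\subsection{Proof of part (b)}
Let $U=W$ be standard exponential, and label the levels of $Z$ by $1,\dots,J$. For all $k\ge1$ put $y_k(1,z)=t_z=1+z/J$ and $y_k(0,z)=3+z/J$. Let $s_j$ be the $j$th elementary symmetric polynomial in $t_1+2,\dots,t_J+2$. Put $T=\sum_{j=0}^Js_j=\prod_z(t_z+3)\le5^J$, and
\[
b(w)=\frac1T\sum_{j=0}^J(-1)^js_j\frac{w^je^{-w}}{j!}.
\]
Then $|b|\le1$, and
\[
\E[b(W)e^{-Wy}]=\frac1T\sum_{j=0}^J\frac{(-1)^js_j}{(y+2)^{j+1}}=\frac{\prod_z(y-t_z)}{T(y+2)^{J+1}}.
\]
Consider the two models with $\lambda_1(1,W)=\frac12\pm\frac14b(W)$ and all other hazards of the event of interest equal to zero. Both satisfy \eqref{eq:class1}. They satisfy \eqref{eq:class2} because $(e^{-1/8}-e^{-8})/4>1/8$. The last display vanishes at every $t_z$, so the two observed laws agree. For $y\in[3,4]$ it is at least $5^{-J}6^{-J-1}$. Hence the two values of $\nu_{1,0,K}$ differ by at least $30^{-J}/12$. \qed

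\subsection{Proof of part (c)}
Use the same clocks. Let $W=\log n$ with probability $1/\log n\le1/2$, and $W=1$ otherwise, so that $\E W\le2$. In one model all hazards of the event of interest are zero. The other model differs only in having $\lambda_1(1,W)=I(W=\log n)$. Both lie in $\cM_J$, and their net risks differ by $1/\log n$.

The models can be coupled so that a participant's data differ only if $W=\log n$ and $D_1=0$. This has probability at most $1/(n\log n)$. The total variation distance between the two laws of the whole sample is thus at most $1/2$. For any estimator, the two expected absolute errors therefore sum to at least $1/(2\log n)$. \qed

\end{document}
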